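\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb,mathrsfs}
\allowdisplaybreaks[2]
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\def\R{\mathbb R}\def\N{\mathbb N}\def\Z{\mathbb Z}
\def\E{\mathbb E}\def\P{\mathbb P}\def\G{\mathbb G}
\def\EE{\mathscr E}\def\Q{\mathscr Q}\def\T{\mathscr T}\def\D{\mathscr D}
\def\A{\mathbf A}\def\M{\mathbf M}\def\FC{\mathcal FC^1}
\def\d{\mathrm d}\def\e{\mathrm e}\def\vv{\varepsilon}\def\vp{\varphi}
\def\Ent{\operatorname{Ent}}\def\ess{\lambda_{\rm ess}}

\title{\bf A One-Particle Criterion for Weighted Super Poincar\'e Inequalities of Infinite-Dimensional Dirichlet Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
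We weight the Fleming--Viot form of a Dirichlet distribution by an arbitrary symmetric kernel, assuming only that the base measure is not a point mass and that the jump form of the kernel is densely defined and irreducible. We prove that the weighted form and the jump form have the same bottom of the essential spectrum, and that the Poincar\'e and super Poincar\'e inequalities hold for one exactly when they hold for the other. The same equivalence holds for the log-Sobolev inequality if the type space is a finite union of sets on each of which the kernel is bounded away from zero. Without this condition it can fail.
\end{abstract}

\section{Introduction}

Let $E$ be a standard Borel space, $\pi$ a probability measure on $E$, and $\theta>0$. The Dirichlet distribution, or Dirichlet process, with parameter $\theta\pi$ is the law $\mu$ of a random probability measure $\eta$ on $E$ such that $(\eta(E_1),\dots,\eta(E_m))$ has the Dirichlet law $D(\theta\pi(E_1),\dots,\theta\pi(E_m))$ for every finite measurable partition of $E$. If
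\begin{equation}\label{count}
E=\{0,1,2,\dots\},\qquad \theta\pi(\{0\})=\alpha_\infty>0,\qquad \theta\pi(\{i\})=\alpha_i>0\quad(i\ge1),
\end{equation}
then the sequence $x_i=\eta(\{i\})$, $i\ge1$, has the law $\mu^{(\infty)}_{\alpha,\alpha_\infty}$ studied in \cite{FMW,Z}.

By a \emph{weight} we mean a symmetric measurable function $c:E\times E\to[0,\infty)$. It defines two forms.
\begin{enumerate}
\item[(1)] The one-particle form:
$$\Q(u):=\frac\theta2\iint c(x,y)\big(u(x)-u(y)\big)^2\pi(\d x)\pi(\d y),$$
with $\D(\Q):=\{u\in L^2(\pi):\Q(u)<\infty\}$.
\item[(2)] The weighted Dirichlet form:
$$\EE(F):=\frac12\int\mu(\d\eta)\iint c(x,y)\big(\nabla F(\eta,x)-\nabla F(\eta,y)\big)^2\eta(\d x)\eta(\d y),\quad F\in\FC.$$
Here $\FC$ consists of the functions $F(\eta)=f(\eta(u_1),\dots,\eta(u_k))$ with $f\in C^1(\R^k)$ and bounded $u_i\in\D(\Q)$, and $\nabla F(\eta,x):=\sum_i(\partial_if)\,u_i(x)$.
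\end{enumerate}
Our standing assumption is
\begin{enumerate}
\item[{\bf(H)}] $\pi$ is not a point mass, $\D(\Q)$ is dense in $L^2(\pi)$, and $\Q(u)=0$ only for constant $u$.
\end{enumerate}
Then $\Q$ is a Dirichlet form, whose generator we write as $-A$. The form $\EE$ is closable by Proposition \ref{P1}, and we keep the same symbol for its closure. It describes a population in which type $x$ mutates to $y$ at rate $\theta c(x,y)\pi(\d y)$, while the types $x$ and $y$ resample each other at rate $c(x,y)$. The weight $c\equiv1$ gives the Fleming--Viot form, called the second type form in \cite{Z}. In the setting \eqref{count}, the weight $c(0,i)=\gamma_i>0$, $c(i,j)=0$ for $i,j\ge1$, gives the weighted first type form
\begin{equation}\label{first}
\mu^{(\infty)}_{\alpha,\alpha_\infty}\Big(\sum_{i\ge1}\gamma_ix_i(1-|x|_1)(\partial_if)^2\Big).
\end{equation}

We study the Poincar\'e inequality $\operatorname{Var}_\mu(F)\le C\EE(F)$, the log-Sobolev inequality $\Ent_\mu(F^2)\le C\EE(F)$, and the super Poincar\'e inequality
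\begin{equation}\label{SP}
\mu(F^2)\le r\EE(F)+\beta(r)\mu(|F|)^2,\qquad r>0,\ F\in\D(\EE),
\end{equation}
together with their analogues for $(\Q,\pi)$. We write $\ess(\cdot)\in[0,\infty]$ for the bottom of the essential spectrum of the nonnegative operator of a form. It is infinite exactly when the spectrum is discrete.

For $c\equiv1$, Stannat \cite{S} proved the Poincar\'e inequality and showed that the log-Sobolev inequality holds only with finitely many types. Feng, Miclo and Wang \cite{FMW} computed the spectral gap of \eqref{first} for $\gamma_i\equiv1$. Wang and Zhang \cite{WZ} observed that \eqref{SP} fails for both unweighted forms in infinite dimensions, and Wang \cite{W20} obtained the same negative conclusion for Gamma distributions and a large class of bounded operator weights. Zhang \cite{Z} proposed unbounded weights as a remedy, and stated \eqref{SP} for \eqref{first} when $1\le\gamma_i\to\infty$. This raises the question of exactly which weights work. For forms built from transport gradients or stick-breaking coordinates, see \cite{DS,FW,RW,Sh}.

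When $E$ is finite, $\EE$ is the form of the Brownian energy process \cite{GKRV}; its dual particle system on general spaces appears in \cite{FJRW}. For finite $E$, Kim and Sau showed that $\EE$ and $\Q$ have the same spectral gap if all $\theta\pi(\{i\})\ge1$ \cite{KS1}, and that this identity fails in general \cite{KS2}. See \cite{CQS} for related exchange models.

Section 2 contains the properties of $\mu$ that we need. In Section 3 we prove that, in contrast with the spectral gaps,
$$\ess(\EE)=\ess(\Q)$$
for every weight satisfying (H). We deduce that the Poincar\'e and super Poincar\'e inequalities hold for $\EE$ if and only if they hold for $\Q$. In Section 4 we prove the same equivalence for the log-Sobolev inequality under a local lower bound on $c$; this gives hypercontractive Fleming--Viot type diffusions with a continuum of types. Section 5 shows that some extra condition is needed there, since even a polynomial rate function for $\Q$ implies no bound on the rate function of $\EE$. We do not characterize the log-Sobolev inequality for all weights.

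\section{Properties of the Dirichlet distribution}

We use configurations $\omega=\{z_l=(s_l,x_l)\}_{l\ge1}$ in $(0,\infty)\times E$, with \emph{sizes} $s_1>s_2>\cdots$ and \emph{marks} $x_l$. Put $|\omega|=\sum_ls_l$ and $\eta_\omega=\sum_ls_l\delta_{x_l}$, and let $t\omega$ be $\omega$ with all sizes multiplied by $t$. Let $\G$ be the Poisson law with intensity $\nu\otimes\pi$, where $\nu(\d s)=\theta s^{-1}\e^{-s}\d s$. The following facts are classical. Under $\G$, $|\omega|$ is Gamma$(\theta)$ distributed and independent of $|\omega|^{-1}\omega$, whose law we denote by $\P$. Under $\P$, the sizes have the Poisson--Dirichlet law $\mathrm{PD}(\theta)$, and $\eta_\omega$ has law $\mu$. Under both $\G$ and $\P$, the marks are i.i.d.\ with law $\pi$ and independent of the sizes. We regard $L^2(\mu)$ as a subspace of $L^2(\P)$, write $\E$ for the $\P$-expectation, and write $\|\cdot\|$ for $L^2$-norms and the corresponding operator norms.

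For $s,v\in(0,1)$ and $x,y\in E$, define
\begin{gather*}
\M(\d\omega,\d s,\d x,\d y):=\theta^2s^{-1}(1-s)^{\theta-1}\,\P(\d\omega)\,\d s\,\pi(\d x)\pi(\d y),\\
\omega_v:=(1-s)\omega\cup\{(sv,x),(s(1-v),y)\},\\
\omega_1:=(1-s)\omega\cup\{(s,x)\},\qquad\omega_0:=(1-s)\omega\cup\{(s,y)\}.
\end{gather*}
For a configuration with $|\omega|<1$, let $\omega^y:=\omega\cup\{(1-|\omega|,y)\}$. For measurable $H\ge0$ we have
\begin{align}
\E\sum_lH(\omega,z_l)&=\frac1\theta\int H(\omega_1,(s,x))\,\d\M,\label{M1}\\
\E\sum_lH(\omega,z_l)&=\int_{|\omega|<1}H\big(\omega^y,(1-|\omega|,y)\big)\frac{\Gamma(\theta+1)\e^{|\omega|}}{1-|\omega|}\,\G(\d\omega)\pi(\d y),\label{MG}\\
\E\sum_{k\ne l}H(\omega,z_k,z_l)&=\int\d\M\int_0^1H\big(\omega_v,(sv,x),(s(1-v),y)\big)\frac{\d v}{v(1-v)}.\label{M2}
\end{align}
Indeed, \eqref{M1} is the Mecke formula for $\G$ after normalizing the total size. Formula \eqref{MG} rewrites it using the Gamma density of $|\omega|$, and \eqref{M2} follows by applying \eqref{M1} twice.

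Let $L^2_0(\pi)$ denote the functions of mean zero. On
\begin{equation}\label{Hoeff}
L^2(\pi^\N)=\bigoplus_{S\subset\N\text{ finite}}L_0^2(\pi)^{\otimes S}
\end{equation}
let $\A=\sum_lA_l$, where $A_l$ is $A$ acting on $x_l$. Thus $\e^{-t\A}$ moves all marks independently. We let $\A$ act on $L^2(\P)$ and $L^2(\G)$ with the sizes frozen. Its closed form on $L^2(\P)$ is
$$\T(F):=\E\sum_l\Q^{(l)}(F),$$
where $\Q^{(l)}$ is $\Q$ applied in the variable $x_l$. For finite $E$, the restriction of $\T$ to $L^2(\mu)$ is a form of the harmonic type introduced in \cite{FGK}.

Finally, put
$$\bar c:=c\wedge1,\qquad w(x):=\pi(\bar c(x,\cdot)),\qquad w_*:=\pi(w).$$
Every measurable subset of $\{w=0\}$ has an indicator of zero energy, so (H) gives $w>0$ $\pi$-a.e.

\begin{prp}\label{P1}
Assume {\rm(H)}. For $F\in\FC$ let $\vp(v):=F(\omega_v)$, $v\in[0,1]$. Then
\begin{equation}\label{rep}
\EE(F)=\frac12\int c(x,y)\,\d\M\int_0^1\vp'(v)^2\,\d v<\infty.
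\end{equation}
The form $\EE$ is closable, its closure is a Dirichlet form on $L^2(\mu)$, and
\begin{equation}\label{kin}
\T(F)\le\EE(F),\qquad F\in\D(\EE).
\end{equation}
For bounded $u\in\D(\Q)$ and $F_u(\eta):=\eta(u)$,
\begin{equation}\label{lin}
\mu(F_u)=\pi(u),\qquad\mu(F_u^2)=\frac{\pi(u^2)+\theta\pi(u)^2}{\theta+1},\qquad\EE(F_u)=\frac{\Q(u)}{\theta+1}.
\end{equation}
\end{prp}

\begin{proof}
We have $\vp'(v)=s(\nabla F(x)-\nabla F(y))$, evaluated at $\eta_{\omega_v}$. So \eqref{rep} follows from \eqref{M2}, and \eqref{lin} from \eqref{M1}, \eqref{M2} and \eqref{rep}. By \eqref{M1},
$$\T(F)=\frac12\int c(x,y)\big(\vp(1)-\vp(0)\big)^2\d\M,$$
and the Cauchy--Schwarz inequality gives \eqref{kin} on $\FC$.

By \eqref{M1} and \eqref{M2},
\begin{equation}\label{bdd}
\int s^2\,\d\M\int_0^1\big(F(\omega_v)^2+F(\omega_1)^2\big)\d v\le(1+\theta)\|F\|^2,\qquad F\in L^2(\P).
\end{equation}
Let $F_n\in\FC$ be $\EE$-Cauchy with $\|F_n\|\to0$. Then $\vp_n'$ converges to some $\psi$ in $L^2(c\,\d\M\,\d v)$. Along a subsequence, $\vp_n\to0$ and $\vp_n'\to\psi$ in $L^2(0,1)$ for $c\,\d\M$-almost every parameter. Hence $\psi=0$, and $\EE$ is closable. By (H), $\FC$ is dense in $L^2(\mu)$. The Markov property follows from the chain rule, and \eqref{kin} extends to $\D(\EE)$ because $\T$ is closed.
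\end{proof}

\begin{prp}\label{P2}
Assume {\rm(H)}. If $F\in\D(\EE)$ and $\EE(F)=0$, then $F$ is constant.
\end{prp}

\begin{proof}
By (H) and \eqref{Hoeff}, the kernel of $\A$ in $L^2(\pi^\N)$ consists of the constants. So, by \eqref{kin}, $F$ depends only on the sizes. The inequality
$$\int\bar c\,s^2\,\d\M\int_0^1\big(F(\omega_v)-F(\omega_1)\big)^2\d v\le2\EE(F)$$
holds on $\FC$ by \eqref{rep}, and on $\D(\EE)$ by \eqref{bdd}. Since $w_*>0$, it follows from \eqref{M2} that, $\P$-a.s., merging any two points does not change $F$.

Let $\Psi(\omega)=F(\omega^y)1_{\{|\omega|<1\}}$, which does not depend on $y$. By \eqref{MG}, for $\G$-a.e.\ $\omega$ with $|\omega|<1$, deleting a point does not change $\Psi$. The Mecke formula shows that deleting a point almost surely does not lead into a given null set, so this can be iterated. Thus on $\{|\omega|<1\}$ the function $\Psi$ agrees with $\limsup_{k\to\infty}\Psi(\{z_l:s_l<1/k\})$. This is constant by Kolmogorov's zero-one law, and \eqref{MG} shows that $F$ is constant.
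\end{proof}

The last property is the Laguerre form of the Poisson chaos expansion, which is familiar in Gamma analysis (compare \cite{KLV}). Let $\ell_j$, $j\ge1$, be the orthonormal basis of $L^2(\nu)$ in which $\ell_j(s)$ is a multiple of $sL^{(1)}_{j-1}(s)$. Then $\ell_j(0)=0$ and $s\ell_j''-s\ell_j'=-j\ell_j$. Put $D_z\Psi(\omega)=\Psi(\omega\cup\{z\})-\Psi(\omega)$. By the Fock space representation and chaos expansion \cite{LP}, the kernels
$$\hat\Psi_n\big((j_a,x_a)_{a\le n}\big):=\frac1{\sqrt{n!}}\int\G\big(D_{(s_1,x_1)}\cdots D_{(s_n,x_n)}\Psi\big)\prod_{a\le n}\ell_{j_a}(s_a)\,\nu(\d s_a)$$
define a unitary map from $L^2(\G)$ onto $\bigoplus_{n\ge0}L^2_{\rm sym}((\N\times E)^n)$. Here $\N=\{1,2,\dots\}$ carries the counting measure. For bounded measurable $b\ge0$, let $K_b$ denote multiplication of the kernels by $\sum_aj_ab(x_a)$. We write $\partial_k=\partial/\partial s_k$.

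\begin{prp}\label{P3}
In this representation, $\A$ acts on $\hat\Psi_n$ as $\sum_{a\le n}A_a$ in the variables $x_1,\dots,x_n$. Moreover, suppose that $\Psi$ is bounded and that $s\mapsto D_{(s,x)}\Psi(\omega)$ is Lipschitz, uniformly in $(\omega,x)$, with limit $0$ at $s=0$. Then
\begin{equation}\label{Lag}
\|K_b^{1/2}\Psi\|^2=\G\Big(\sum_kb(x_k)s_k(\partial_k\Psi)^2\Big).
\end{equation}
\end{prp}

\begin{proof}
Let $g$ be bounded and vanish for small $s$. The functions $\prod_l(1+g(z_l))$ are total in $L^2(\G)$, and their expected $n$-th differences are $\e^{(\nu\otimes\pi)(g)}g^{\otimes n}$. The operator $\e^{-t\A}$ replaces $g$ by $\e^{-tA}g$. This proves the first assertion.

By the Mecke formula, the right side of \eqref{Lag} equals
$$\int b(x)\pi(\d x)\int\d\G\int_0^\infty\big(\partial_sD_{(s,x)}\Psi\big)^2\theta\e^{-s}\d s.$$
The functions $\ell_j'/\sqrt j$ form an orthonormal basis of $L^2(\theta\e^{-s}\d s)$. After an integration by parts, the inner integral is therefore $\sum_jj\big(\int D_{(s,x)}\Psi\,\ell_j\,\d\nu\big)^2$. The $(n-1)$-th kernel of $\int D_{(s,x)}\Psi\,\ell_j\,\d\nu$ is $\sqrt n\,\hat\Psi_n((j,x),\cdot)$, and \eqref{Lag} follows by symmetry.
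\end{proof}

\section{The super Poincar\'e inequality for an arbitrary weight}

The comparison \eqref{kin} has constant $1$, but it gives no control of the sizes. We show that it nevertheless determines the bottom of the essential spectrum. The idea is to let one point of the configuration exchange mass with all the others, and then to average over many choices of that point.

\begin{thm}\label{T1}
Assume {\rm(H)}. Then
\begin{equation}\label{ess}
\ess(\EE)=\ess(\Q).
\end{equation}
The Poincar\'e inequality holds for $\EE$ if and only if it holds for $\Q$. Moreover, the following statements are equivalent:
\begin{enumerate}
\item[\rm(a)] $\EE$ satisfies a super Poincar\'e inequality;
\item[\rm(b)] $\Q$ satisfies a super Poincar\'e inequality;
\item[\rm(c)] $\Q$ has discrete spectrum;
\item[\rm(d)] $\EE$ has discrete spectrum.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Step 1: reduction.} Recall that $\ess(\EE)$ is the infimum of $\liminf_n\EE(F_n)$ over weakly null sequences of unit vectors $F_n$, which may be taken in a core. The same holds for $\Q$. By \eqref{lin}, the map $u\mapsto\sqrt{\theta+1}\,F_u$ preserves both the norm and the energy of functions of mean zero. Hence $\ess(\EE)\le\ess(\Q)$.

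For the converse, suppose $\ess(\Q)>0$ and fix $0<\lambda<\ess(\Q)$. By (H), the spectral gap $\lambda_1$ of $A$ is positive. Let
$$R:=1_{[0,\lambda]}(\A).$$
This projection commutes with multiplication by functions of the sizes. Let $F_n\in\FC$ be weakly null, with $\|F_n\|=1$ and $\EE(F_n)\le C_0$. By \eqref{kin}, $\EE(F_n)\ge\lambda\|F_n-RF_n\|^2$. So \eqref{ess} will follow once we prove
\begin{equation}\label{goal}
\lim_{n\to\infty}\|RF_n\|=0.
\end{equation}

\emph{Step 2: unlikely sets of marks.} We claim that, on $L^2(\pi^\N)$,
\begin{equation}\label{rho}
\rho(t):=\sup\{\|R1_B\|:\pi^\N(B)\le t\}\longrightarrow0\qquad(t\to0).
\end{equation}
Let $W\subset L^2_0(\pi)$ be the spectral subspace of $A$ for $(0,\lambda]$. It has a finite orthonormal basis $(e_i)$. Every $f$ in the range of $R$ is an orthogonal sum of components $f_S\in W^{\otimes S}$ with $|S|\le m:=\lfloor\lambda/\lambda_1\rfloor$.

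Given $\tau>0$, choose a linear map $U:W\to L^\infty(\pi)\cap L^2_0(\pi)$ with $\|Ue-e\|\le\tau\|e\|$ for $e\in W$. Put $\tilde f=\sum_SU^{\otimes S}f_S$. By \eqref{Hoeff}, $\|f-\tilde f\|\le((1+\tau)^m-1)\|f\|$. We also have the Bonami type bound $\|\tilde f\|_{L^4}\le C(m,U)\|f\|$, which follows by induction on $m$. Indeed, write
$$f=f_\emptyset+\sum_{l,i}e_i(x_l)g_{l,i}(x_1,\dots,x_{l-1}),$$
where each $g_{l,i}$ has components of order at most $m-1$. Burkholder's inequality gives $\|\tilde f-f_\emptyset\|_{L^4}^2\le C(U)\sum_{l,i}\|\tilde g_{l,i}\|_{L^4}^2$, and $\sum_{l,i}\|g_{l,i}\|^2\le\|f\|^2$. Consequently
$$\|1_Bf\|\le\big((1+\tau)^m-1+C(m,U)\pi^\N(B)^{1/4}\big)\|f\|.$$
Since $\|R1_B\|=\|1_BR\|$, this proves \eqref{rho}.

The bound $\|R1_B\|\le\rho(t)$ also holds on $L^2(\pi^n)$ when $\pi^n(B)\le t$. On $L^2(\P)$ it holds whenever the conditional probability of $B$ given the sizes is at most $t$.

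\emph{Step 3: configurations with few large points.} Let $n_\vv(\omega)=\#\{l:s_l\ge\vv\}$. We show that for each fixed integer $N\ge1$,
\begin{equation}\label{few}
\lim_{\vv\to0}\sup_n\|1_{\{n_\vv<N\}}RF_n\|=0.
\end{equation}
Write $F=F_n$ and fix $a\in(0,1/4)$. We use twice the inequality
\begin{equation}\label{1d}
\big(\vp(1)-\vp(v)\big)^2\le(1-v)\int_0^1\vp'^2.
\end{equation}

First consider $\{s_1<a\}$, and put $q=\sum_{k\ne l}\bar c(x_k,x_l)s_ks_l$. Multiply $\vp(v)^2\le2\vp(1)^2+2\int_0^1\vp'^2$ by $\bar c\,s^2\,1_{\{s<2a\}}$ and integrate against $\d\M\,\d v$. By \eqref{M2}, \eqref{M1} and \eqref{rep},
$$\E\big[F^2q\,1_{\{s_1<a\}}\big]\le2\theta\,\E\Big[F^2\sum_ls_l^2\,1_{\{s_l<2a\}}\Big]+16a^2\EE(F)\le4\theta a+16a^2C_0.$$
Given sizes with $s_1<a$, the mean of $q$ is $w_*(1-\sum_ls_l^2)\ge3w_*/4$. Changing $x_k$ changes $q$ by at most $2s_k$, so its variance is at most $2\sum_ks_k^2\le2a$ by the Efron--Stein inequality. Hence $\{q<w_*/2\}$ has conditional probability at most $32a/w_*^2$, and
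\begin{equation}\label{dust}
\|1_{\{s_1<a\}}RF\|\le\Big(\frac{8\theta a+32a^2C_0}{w_*}\Big)^{1/2}+\rho\Big(\frac{32a}{w_*^2}\Big).
\end{equation}

Next let $\vv<a/2$. For $s\ge a$, integrate $\vp(1)^2\le2\vp(v)^2+2(1-v)\int_0^1\vp'^2$ against $\d v/(1-v)$ over $I=\{v:\vv\le s(1-v)\le a/2\}$. This gives
$$\vp(1)^2\log\frac a{2\vv}\le2\int_I\frac{\vp(v)^2}{v(1-v)}\d v+2\int_0^1\vp'^2.$$
Integrate this against $\bar c\,\d\M$ over $\{s\ge a,\ n_\vv((1-s)\omega)<N\}$. There, for $v\in I$, both new points of $\omega_v$ have size at least $\vv$, and $n_\vv(\omega_v)\le N+1$. So at most $(N+1)^2$ pairs contribute in \eqref{M2}. Keeping only $l=1$ in \eqref{M1}, we obtain
$$\theta\log\frac a{2\vv}\;\E\big[F^2w(x_1)1_{\{s_1\ge a,\,n_\vv<N\}}\big]\le2(N+1)^2+4C_0.$$
Therefore, for every $\delta>0$,
$$\|1_{\{s_1\ge a,\,n_\vv<N\}}RF\|\le\Big(\frac{2(N+1)^2+4C_0}{\delta\theta\log(a/2\vv)}\Big)^{1/2}+\rho\big(\pi(w<\delta)\big).$$
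Add \eqref{dust}, let $\vv\to0$, and then let $a,\delta\to0$. Since $w>0$ a.e., \eqref{rho} gives \eqref{few}.

\emph{Step 4: configurations with many large points.} We show that for all $N\ge1$ and $\vv,\delta\in(0,1)$,
\begin{equation}\label{many}
\frac1{\sqrt2}\limsup_{n\to\infty}\|1_{\{n_\vv\ge N\}}RF_n\|\le\Big(1+\sqrt{\frac2\delta}\Big)\sqrt{\frac{C_0}{N\lambda_1}}+\rho\big(2\pi(w<\delta)\big).
\end{equation}
The right side does not depend on $\vv$.

Take a smooth $\chi:\R\to[0,1]$ with $\chi=0$ on $(-\infty,\vv/2]$ and $\chi=1$ on $[\vv,\infty)$. Put $Z=\sum_l\chi(s_l)^2\ge n_\vv$, and
$$h(\omega):=\chi(1-|\omega|)\Big(\frac{\Gamma(\theta+1)\e^{|\omega|}}{(1-|\omega|)(N+Z(\omega^y))}\Big)^{1/2},$$
with $h=0$ for $|\omega|\ge1$. The function $h$ depends only on the sizes of $\omega$. Both $h$ and $\partial_kh$ are bounded, uniformly in $k$. Define
$$J:L^2(\P)\to L^2(\G\otimes\pi),\qquad(JF)(\omega,y):=h(\omega)F(\omega^y).$$
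By \eqref{MG}, $\|JF\|^2=\E[F^2Z/(N+Z)]$, so
\begin{equation}\label{J}
\tfrac12\|1_{\{n_\vv\ge N\}}F\|^2\le\|JF\|^2\le\|F\|^2.
\end{equation}
Since $h$ does not involve the marks, $J\e^{-t\A}=(\e^{-t\A}\otimes\e^{-tA})J$. Hence $JR=R'J$, where $R'=1_{[0,\lambda]}(\A\otimes1+1\otimes A)$. On functions independent of $y$, $R'$ agrees with $R$. Writing $\Psi_n=JF_n$ and $\bar\Psi_n=\int\Psi_n(\cdot,y)\pi(\d y)$, we get from \eqref{J}
\begin{equation}\label{red}
\frac1{\sqrt2}\|1_{\{n_\vv\ge N\}}RF_n\|\le\|R'\Psi_n\|\le\|\Psi_n-\bar\Psi_n\|+\|R\bar\Psi_n\|.
\end{equation}

We need two estimates for $\Psi_n$. The Poincar\'e inequality in $y$, \eqref{MG} and \eqref{kin} give
\begin{equation}\label{vary}
\lambda_1\|\Psi_n-\bar\Psi_n\|^2\le\E\sum_l\frac{\chi(s_l)^2}{N+Z}\Q^{(l)}(F_n)\le\frac{C_0}N.
\end{equation}
For the second estimate, note that
$$\partial_k\Psi_n=h\cdot\big(\nabla F_n(x_k)-\nabla F_n(y)\big)+F_n(\omega^y)\,\partial_kh.$$
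Square each term, multiply by $\bar c(x_k,y)s_k$, sum over $k$ and integrate against $\G\otimes\pi$. By \eqref{MG} and $\chi(s)^2\le2s/\vv$, the first term contributes at most $4\EE(F_n)/\vv$. The second contributes at most a constant times
$$\int_{|\omega|<1}F_n(\omega^y)^2\,\G(\d\omega)\pi(\d y)\le\frac1{\Gamma(\theta+1)},$$
where we used \eqref{MG} with $H(\omega,z_l)=s_lF_n^2$. Proposition \ref{P3} applies to each $\Psi_n(\cdot,y)$, and so
\begin{equation}\label{Kc}
\int\big\|K_{\bar c(\cdot,y)}^{1/2}\Psi_n(\cdot,y)\big\|^2\pi(\d y)\le C_1
\end{equation}
with $C_1$ independent of $n$.

We now work with the chaos kernels. Put $G=\{w\ge\delta\}$, $K=\sum_aj_a$ and $K_G=\sum_aj_a1_G(x_a)$. Fix $k\ge1$. On $\{K_G>k\}$ define
$$V(y):=\frac1{K_G}\sum_aj_a1_G(x_a)\bar c(x_a,y).$$
Then $0\le V\le1$, $\pi(V)\ge\delta$ and $V(y)\le K_{\bar c(\cdot,y)}/k$. For every $f\in L^2(\pi)$,
$$\delta\,\pi(f)^2\le2\pi(Vf^2)+2\operatorname{Var}_\pi(f).$$
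Apply this to the kernels of $\Psi_n(\cdot,y)$ as functions of $y$, and integrate over $\{K_G>k\}$. By \eqref{Kc} and \eqref{vary},
\begin{equation}\label{high}
\delta\|1_{\{K_G>k\}}\bar\Psi_n\|^2\le\frac{2C_1}k+\frac{2C_0}{N\lambda_1}.
\end{equation}

On $\{K>2k,\ K_G\le k\}$ we have $\sum_aj_a1_{G^c}(x_a)>K/2$. For fixed $(j_a)$, this event in the variables $(x_a)$ has probability at most $2\pi(G^c)$ by Markov's inequality. Proposition \ref{P3} and Step 2 therefore give
\begin{equation}\label{bad}
\|R1_{\{K>2k,\,K_G\le k\}}\|\le\rho(2\pi(G^c)).
\end{equation}

Finally, $R1_{\{K\le2k\}}$ has finite rank. Indeed, only finitely many sequences $(j_a)$ occur, and for each of them the range of $R$ lies in a finite tensor power of $\R1\oplus W$. The sequence $\bar\Psi_n$ is weakly null, being the image of $F_n$ under a contraction. So $R1_{\{K\le2k\}}\bar\Psi_n\to0$. Together with \eqref{high} and \eqref{bad}, this yields
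$$\limsup_{n\to\infty}\|R\bar\Psi_n\|\le\Big(\frac{2C_1}{\delta k}+\frac{2C_0}{\delta N\lambda_1}\Big)^{1/2}+\rho(2\pi(G^c)).$$
Letting $k\to\infty$ and using \eqref{red} and \eqref{vary}, we obtain \eqref{many}.

Now combine \eqref{few} with \eqref{many}. Let $\vv\to0$, then $N\to\infty$, and then $\delta\to0$. This proves \eqref{goal}, and hence \eqref{ess}.

\emph{Step 5: the functional inequalities.} By (H) and Proposition \ref{P2}, $0$ is a simple eigenvalue for both forms. So each has a spectral gap exactly when its $\ess$ is positive, and \eqref{ess} gives the assertion on the Poincar\'e inequality.

(a)$\Rightarrow$(b). Insert $F_{|u|}$ in \eqref{SP} and use \eqref{lin}. This gives, first for bounded $u$ and then by truncation on $\D(\Q)$,
\begin{equation}\label{down}
\pi(u^2)\le r\Q(u)+(\theta+1)\beta(r)\pi(|u|)^2.
\end{equation}

(b)$\Rightarrow$(c). Suppose that $u_n$ is weakly null, $\|u_n\|=1$ and $\Q(u_n)\le C$. If $\beta$ is a rate function for $\Q$, then $\|(|u_n|-t)^+\|^2\le rC+\beta(r)t^{-2}$ for $r,t>0$. So $(u_n^2)$ is uniformly integrable.

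Put $\kappa_k(x)=\theta\pi(c(x,\cdot)\wedge k)$ and $\kappa=\sup_k\kappa_k$. The integral operator with kernel $c\wedge k$ is compact, so $\limsup_n\pi(\kappa_ku_n^2)\le C$ for every $k$. It follows that $u_n\to0$ in measure on $\{\kappa=\infty\}$. Also, $u_n\to0$ at every atom of $\pi$. A set $B\subset\{\kappa\le t\}$ has $\Q(1_B)\le t\pi(B)$, so (b) forces $\pi(B)=0$ or $\pi(B)\ge(2\beta(\frac1{2t}))^{-1}$. Hence $\kappa=\infty$ a.e.\ outside the atoms. Thus $u_n\to0$ in measure, and then in $L^2(\pi)$, a contradiction.

(c)$\Rightarrow$(d) follows from \eqref{ess}.

(d)$\Rightarrow$(a). If no finite $\beta(r)$ exists for some $r>0$, there are unit vectors $F_n$ with $\EE(F_n)\le1/r$ and $\mu(|F_n|)\to0$. They are weakly null, so $\ess(\EE)\le1/r$.
\end{proof}

For $c\equiv1$ we have $\Q=\theta\operatorname{Var}_\pi$. So $\ess(\EE)=\theta$ when $L^2(\pi)$ is infinite-dimensional, which explains the negative results of \cite{S,WZ} for the Fleming--Viot form. For the form \eqref{first} we obtain the following.

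\begin{cor}
For any $\gamma_i>0$, the bottom of the essential spectrum of \eqref{first} is $\alpha_\infty\liminf_{i\to\infty}\gamma_i$. The Poincar\'e inequality holds if and only if $\inf_i\gamma_i>0$, and a super Poincar\'e inequality holds if and only if $\gamma_i\to\infty$.
\end{cor}

\begin{proof}
Here $\Q(u)=\alpha_\infty\sum_{i\ge1}\gamma_i\pi(\{i\})(u(i)-u(0))^2$, and (H) holds. On the subspace $\{u(0)=0\}$, of codimension one, this is the form of multiplication by $\alpha_\infty\gamma_i$. Replacing $u(i)$ by $u(0)$ for $i>n$ approximates any bounded $u\in\D(\Q)$ boundedly and in the form norm. So the functions of finitely many coordinates used in \cite{FMW,Z} form a core of $\EE$. Now apply Theorem \ref{T1}.
\end{proof}

\section{The log-Sobolev inequality for locally positive weights}

Consider the condition
\begin{enumerate}
\item[{\bf(C)}] There are $\delta>0$ and a finite measurable partition $E_1,\dots,E_m$ of $E$ such that $c(x,y)\ge\delta$ whenever $x\ne y$ lie in the same $E_i$.
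\end{enumerate}
It holds if $E$ is finite, or if $E$ is a compact metric space and $c$ is bounded away from zero on pairs of distinct nearby points.

\begin{thm}\label{T2}
Assume {\rm(H)}. If $\EE$ satisfies a log-Sobolev inequality, then so does $\Q$. Under {\rm(C)} the converse also holds.
\end{thm}

We use three known results. The first two hold for any conservative symmetric Dirichlet form on a probability space; see \cite[Chapters 3 and 5]{Wbook}.
\begin{enumerate}
\item[(F1)] The log-Sobolev inequality is equivalent to the Poincar\'e inequality together with a super Poincar\'e inequality with $\beta(r)=\e^{C(1+1/r)}$.
\item[(F2)] It holds if there is a spectral gap and the semigroup is bounded from $L^2$ to $L^4$ at some time.
\item[(F3)] \cite{FSWX} For each $\theta>0$, $\mathrm{PD}(\theta)$ satisfies a log-Sobolev inequality for the square field $\frac12\sum_{k,l}s_ks_l(\partial_kg-\partial_lg)^2$. The domain is the closure of the polynomials in the power sums $\sum_ls_l^j$, $j\ge2$.
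\end{enumerate}

\begin{proof}[Proof of Theorem \ref{T2}]
The first assertion follows from (F1), \eqref{down} and Theorem \ref{T1}.

Conversely, assume (C) and $\Ent_\pi(u^2)\le C\Q(u)$. Then $\Q$ has a spectral gap $\lambda_1>0$. Discarding null sets, we may suppose $\theta_i:=\theta\pi(E_i)>0$. Put
$$\pi_i=\pi(\cdot\,|E_i),\qquad B_i=E_i\cup\dots\cup E_m,\qquad\eta_B=\eta(\cdot\cap B)/\eta(B).$$
It suffices to treat $F\in\FC$ with $f$ a polynomial. Below, $\lesssim$ hides constants independent of $F$.

The measures $\eta_{E_1},\dots,\eta_{E_m}$ and the ratios $V_i=\eta(E_i)/\eta(B_i)$, $i<m$, are independent and determine $\eta$. The law of $\eta_{E_i}$ is Dirichlet with parameter $\theta_i\pi_i$, and each $V_i$ has a Beta law. By subadditivity of entropy,
\begin{equation}\label{tens}
\Ent_\mu(F^2)\le\sum_{i\le m}\E\,\Ent_{\eta_{E_i}}(F^2)+\sum_{i<m}\E\,\Ent_{V_i}(F^2).
\end{equation}

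\emph{Step 1: the measures $\eta_{E_i}$.} Represent $\eta_{E_i}$ by its sizes and marks. Its entropy is the mean conditional entropy in the marks plus the entropy of $g$, the average of $F^2$ over these marks. Since $\pi(E_i)\Ent_{\pi_i}(u^2)\le\Ent_\pi(u^2)$, subadditivity bounds the expectation of the first part by
$$\E\sum_l1_{E_i}(x_l)\Ent^{(l)}_{\pi_i}(F^2)\le\E\sum_l\Ent^{(l)}_\pi(F^2)\le C\T(F)\le C\EE(F),$$
where $(l)$ again refers to the variable $x_l$. The function $g$ is a polynomial in the power sums. Apply (F3) to $\sqrt{g+\tau}$, use the Cauchy--Schwarz inequality in the marks, and let $\tau\to0$. This bounds the expectation of the second part by a constant times
\begin{equation}\label{block}
\EE_i(F):=\frac12\,\E\iint_{E_i\times E_i}\big(\nabla F(x)-\nabla F(y)\big)^2\eta(\d x)\eta(\d y)\le\frac{\EE(F)}\delta.
\end{equation}

\emph{Step 2: moving mass between the sets $E_i$.} Extend $F$ to nonzero finite measures by $F(\eta)=F(\eta/\eta(E))$. From now on $\eta=\eta_\omega$ with $\omega$ of law $\G$. By homogeneity, this does not change the expressions for $\T$ and $\EE_i$. The masses of disjoint sets are now independent Gamma variables, independent of the normalized restrictions. Define
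\begin{gather*}
T_x(\eta,s)=F(\eta+s\delta_x),\qquad T_B(\eta,s)=F(\eta+s\eta_B),\\
[\Phi]^2=\int\d\G\int_0^\infty\Phi(\eta,s)^2\,\frac{\e^{-s}}s\,\d s.
\end{gather*}
The Mecke formula and the Poincar\'e inequality for $\Q$ give
\begin{equation}\label{xy}
\iint[T_x-T_y]^2\pi(\d x)\pi(\d y)\le\frac{2\T(F)}{\theta\lambda_1}\lesssim\EE(F).
\end{equation}

For $x\in E_i$, put $t=\eta(E_i)+s$, $v=s/t$ and
$$\psi(v)=F\big(1_{E_i^c}\eta+t((1-v)\eta_{E_i}+v\delta_x)\big).$$
Then $T_x-T_{E_i}=\psi(v)-\psi(0)$. In the new variables, $t$ has the Gamma$(\theta_i)$ law and $v$ has the measure $v^{-1}(1-v)^{\theta_i-1}\d v$. Since $(\psi(v)-\psi(0))^2\le v\int_0^v\psi'^2$,
$$\int_0^1\big(\psi(v)-\psi(0)\big)^2\frac{(1-v)^{\theta_i-1}}v\,\d v\le\frac1{\theta_i}\int_0^1\psi'(v)^2(1-v)^{\theta_i}\d v.$$
Here $\psi'(v)=t(\nabla F(x)-\eta_{E_i}(\nabla F))$. By \eqref{M1} for the parameter $\theta_i\pi_i$ and Jensen's inequality, the last integral has mean at most $2\EE_i(F)/\theta_i$ when $x$ has law $\pi_i$. Thus \eqref{block} gives $\int[T_x-T_{E_i}]^2\pi_i(\d x)\lesssim\EE(F)$. With \eqref{xy}, this yields
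\begin{equation}\label{ij}
[T_{E_i}-T_{E_j}]^2\lesssim\EE(F),\qquad i,j\le m.
\end{equation}

Next let $B,B'$ be disjoint, with $a=\theta\pi(B)>0$ and $b=\theta\pi(B')>0$. We claim that
\begin{equation}\label{union}
[T_{B\cup B'}-T_B]\le[T_{B'}-T_B].
\end{equation}
Fix everything except $X=\eta(B)$ and $X'=\eta(B')$, and write $F=\Phi(X,X')$. Put $\sigma=sX'/(X+X')$ and $Y=X(1+\sigma/X')$, so that $X+s=Y+\sigma$. Then
$$T_{B\cup B'}-T_B=\Phi(Y,X'+\sigma)-\Phi(Y+\sigma,X'),$$
and, for fixed $X'$,
$$X^{a-1}\e^{-X-s}\,\d X\,\frac{\d s}s=\Big(1+\frac\sigma{X'}\Big)^{-a}Y^{a-1}\e^{-Y-\sigma}\,\d Y\,\frac{\d\sigma}\sigma.$$
This proves \eqref{union}. For $i\le m-2$ it follows that
$$[T_{B_{i+1}}-T_{E_i}]\le[T_{B_{i+2}}-T_{E_{i+1}}]+[T_{E_{i+1}}-T_{E_i}].$$
Since $B_m=E_m$, downward induction and \eqref{ij} give
\begin{equation}\label{EB}
[T_{B_{i+1}}-T_{E_i}]^2\lesssim\EE(F),\qquad i<m.
\end{equation}

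\emph{Step 3: the ratios $V_i$.} Take $B=E_i$ and $B'=B_{i+1}$. Let $\phi$ be the polynomial obtained by viewing $F$ as a function of $V_i$ alone. The substitution $t=X+X'+s$, $v=X/t$, $v'=(X+s)/t$ shows that $[T_{B'}-T_B]^2=\E\,\mathscr H(\phi)$, where
$$\mathscr H(\phi):=\frac{\Gamma(a+b)}{\Gamma(a)\Gamma(b)}\iint_{0<v<v'<1}\frac{(\phi(v')-\phi(v))^2}{v'-v}\,v^{a-1}(1-v')^{b-1}\,\d v\,\d v'.$$
In $L^2(\mathrm{Beta}(a,b))$, the generator of this jump form sends a polynomial $\phi$ to
$$\int_0^1\Big\{(1-u)^{a-1}\big(\phi(v-uv)-\phi(v)\big)+(1-u)^{b-1}\big(\phi(v+u(1-v))-\phi(v)\big)\Big\}\frac{\d u}u.$$
This operator is symmetric and does not raise degrees. Hence the orthonormal Jacobi polynomials $P_k$ are eigenfunctions. Comparing leading coefficients, the eigenvalues are
$$-\sum_{j=0}^{k-1}\Big(\frac1{a+j}+\frac1{b+j}\Big)\le-\log\Big(1+\frac ka\Big).$$
The closure of $\mathscr H$ on polynomials contains $C^1[0,1]$ in its domain, so it is a Dirichlet form, and it has a spectral gap. Since $\|P_k\|_\infty$ grows at most polynomially in $k$ \cite[Section 7.32]{Sz}, its semigroup is bounded from $L^2$ to $L^\infty$ at large times. By (F2), $\Ent_{V_i}(F^2)\lesssim\mathscr H(\phi)$. Now \eqref{EB} bounds the second sum in \eqref{tens}, and Step 1 bounds the first.
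\end{proof}

\begin{exa}
Let $E=\R/\Z$, let $\pi$ be the Lebesgue measure, and let
$$c(x,y)=|x-y|^{-1}\log^p(\e/|x-y|),\qquad x\ne y,$$
where $p\in\R$ and $|x-y|$ is the distance on the circle. Then (H) and (C) hold. For $|k|\ge2$, the eigenvalue of $A$ at frequency $k$ is comparable to $\int_{1/|k|}^1z^{-1}\log^p(\e/z)\d z$. By Theorem \ref{T1}, $\EE$ always satisfies the Poincar\'e inequality, and satisfies \eqref{SP} exactly when $p\ge-1$.

For $p\ge0$, (F2) applies to $\Q$. For $p<0$, a normalized tent function of width $\vv$ has entropy at least $\log(1/\vv)$ and energy $o(\log(1/\vv))$. By Theorem \ref{T2}, $\EE$ satisfies the log-Sobolev inequality exactly when $p\ge0$.
\end{exa}

\section{The rate function for an arbitrary weight}

By \eqref{down}, a rate function for $\EE$ yields one for $\Q$. The next result shows that there is no quantitative converse for general weights.

\begin{thm}\label{T3}
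Let $\theta>0$ and $\beta_0:(0,\infty)\to(0,\infty)$. There exist a countable $E$, a measure $\pi$ and a weight $c$ satisfying {\rm(H)}, and a sequence $r_n\to0$, such that:
\begin{enumerate}
\item[\rm(i)] $\Q$ satisfies the super Poincar\'e inequality with rate $C(1+r^{-3/2})$;
\item[\rm(ii)] every rate function $\beta$ in \eqref{SP} satisfies $\beta(r_n)>\beta_0(r_n)$ for all $n$.
\end{enumerate}
In particular, the log-Sobolev inequality can hold for $\Q$ and fail for $\EE$.
\end{thm}

\begin{proof}
\emph{Construction.} Let $E$ be the disjoint union of a point $o$ and of discrete tori $B_n=(L_n^{-1}\Z/\Z)^3$, $n\ge1$. The even integers $L_n\ge100$ will be chosen below. Let $m_n$ be the uniform probability on $B_n$, and let $H_n\subset B_n$ be the half with first coordinate in $[0,1/2)$. Put
$$p_n=2^{-n-1},\qquad\kappa_n=p_n^{-2/3},\qquad\pi=\tfrac12\delta_o+\sum_np_nm_n.$$
Choose $c$ so that
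$$\Q(u)=\sum_np_n\kappa_n\Q_n(u-u(o)),\qquad\Q_n(v):=\frac1{L_n}\sum_{i\sim j}\big(v(i)-v(j)\big)^2+m_n(1_{H_n}v^2),$$
where the sum in $\Q_n$ is over the nearest-neighbour edges of $B_n$. Finitely supported functions have finite energy and the graph is connected, so (H) holds.

\emph{Proof of {\rm(i)}.} In $L^2(m_n)$, the first part of $\Q_n$ has eigenvalue at least $16|k|^2$ at the frequency $k\in\Z^3\cap(-L_n/2,L_n/2]^3$. Splitting the Fourier series at $16|k|^2=1/r$ gives
$$m_n(v^2)\le r\Q_n(v)+C(1+r^{-3/2})m_n(|v|)^2$$
with an absolute constant $C$. The spectral gap and $m_n(H_n)=1/2$ also give $m_n(v^2)\le C\Q_n(v)$. So, after enlarging $C$, we may replace $1+r^{-3/2}$ by $r^{-3/2}$. Apply this to $v=u-u(o)$ with $r\kappa_n$ in place of $r$, multiply by $p_n$ and sum:
$$\pi(v^2)\le r\Q(u)+Cr^{-3/2}\sum_n\big(p_nm_n(|v|)\big)^2\le r\Q(u)+Cr^{-3/2}\pi(|v|)^2.$$
Since $|u(o)|\le2\pi(|u|)$, (i) follows for every choice of the $L_n$.

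\emph{Proof of {\rm(ii)}.} Fix a smooth nonzero $g:(\R/\Z)^3\to[0,1]$ supported where the first coordinate lies in $[0.6,0.9]$. Fix $n$ and $\vv\in(0,1/4)$, and a smooth nonzero $\psi\ge0$ supported in $(1/2,1/2+\vv)$. Write $L=L_n$ and $\eta_i=\eta(\{i\})$. Let $Y_i$ be the total mass of $i\in B_n$ and its six neighbours in $B_n$, and define
$$F(\eta):=\sum_{i\in B_n}g(i)\eta_i\psi(Y_i).$$
Then $\nabla F$ vanishes on $H_n$ and outside $B_n$, so only the edges of $B_n$ contribute to $\EE(F)$. On $B_n$,
$$\nabla F(i)=g(i)\psi(Y_i)+\sum_{k=i\text{ or }k\sim i}g(k)\eta_k\psi'(Y_k).$$
For an edge $i\sim j$, the terms $k=i$ and $k=j$ cancel in $\nabla F(i)-\nabla F(j)$. If $Z_{ij}$ is the mass of the ten other neighbours of $i$ and $j$, then
$$|\nabla F(i)-\nabla F(j)|\le|g(i)-g(j)|\,\psi(\eta_i+\eta_j)+3\|\psi'\|_\infty Z_{ij}.$$

Let $\mu_i$ and $\mu_{ij}$ be the Dirichlet distributions with parameters $\theta\pi+\delta_i$ and $\theta\pi+\delta_i+\delta_j$. Then $\eta_i\mu=\pi(\{i\})\mu_i$ and $\eta_i\eta_j\mu=\frac\theta{\theta+1}\pi(\{i\})\pi(\{j\})\mu_{ij}$. Therefore
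$$\EE(F)=\frac{p_n\kappa_n}{(\theta+1)L}\sum_{i\sim j}\mu_{ij}\big((\nabla F(i)-\nabla F(j))^2\big).$$
There are $3L^3$ edges, and $\mu_{ij}(Z_{ij}^2)\le\mu_{ij}(Z_{ij})\le10L^{-3}$. So the terms $Z_{ij}$ contribute $O(1/L)$. As $L\to\infty$, the law of $\eta_i+\eta_j$ under $\mu_{ij}$ tends to $\mathrm{Beta}(2,\theta)$. With $I=\int_0^1\psi(s)^2s(1-s)^{\theta-1}\d s$, we get
$$\limsup_{L\to\infty}\EE(F)\le2\theta p_n\kappa_nI\int|\nabla g|^2.$$
Under $\mu_i$, the law of $\eta_i$ tends to $\mathrm{Beta}(1,\theta)$, and $Y_i-\eta_i\to0$ in probability. None of these laws depends on the site or the edge. Keeping only the diagonal terms of $F^2$, we obtain
$$\liminf_{L\to\infty}\mu(F^2)\ge\theta p_nI\int g^2,\qquad\lim_{L\to\infty}\mu(F)=\theta p_n\int g\cdot\int_0^1\psi(s)(1-s)^{\theta-1}\d s.$$
By the Cauchy--Schwarz inequality, the square of the last integral is at most $8\vv I$. Thus, for all large $L$,
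$$\EE(F)\le C_g\kappa_n\,\mu(F^2),\qquad\mu(F)^2\le8\theta\vv\,\mu(F^2),$$
where $C_g=3\int|\nabla g|^2/\int g^2$. For $r_n:=(2C_g\kappa_n)^{-1}$, \eqref{SP} then forces $\beta(r_n)\ge(16\theta\vv)^{-1}$. Choose $\vv$ so that this exceeds $\beta_0(r_n)$, and then choose $L_n$ large. These estimates do not involve $L_k$ for $k\ne n$, so this proves (ii).

Finally, take $\beta_0(r)=\exp(r^{-2})$. By (i) and Theorem \ref{T1}, $\Q$ has discrete spectrum, and hence a spectral gap. So (F1) gives the log-Sobolev inequality for $\Q$, while (ii) and (F1) exclude it for $\EE$.
\end{proof}

\end{document}
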